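# The Price of Private Routing in Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated clustering methods such as RR-Cluster sort clients into groups by noisy cluster identifiers, rebalance the groups, and add noise to each group's sum. We ask how accurate any such method can be. Our task is to estimate the means of $k$ equally likely, separated clusters from $kn$ clients in high dimension. We determine, up to universal constants, the minimax squared error of all protocols that query adaptively chosen groups of at most $g\ge n$ clients and charge each client a total zero-concentrated privacy budget $\rho$. For $g=n$, until the error becomes trivial, it exceeds that of the central Gaussian mechanism by a factor of order $k$ when $\rho\le 1/2$. When $\rho=\beta\log k$, the factor is, up to a logarithm, $k^{1-2\beta}$ for $\beta\le1/4$ and $k^{2(1-\sqrt\beta)^2}$ for $1/4\le\beta\le1$. Two rounds attain the optimum. We also show that the factor $k$ persists under RR-Cluster's subsampled privacy bound, for every base algorithm, identifier mechanism and rebalancing rule. This holds when the dimension is large, groups rarely exceed twice their average size, and the budget is spread over enough rounds.

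## 1 Introduction

Federated clustering trains one model for each group of similar clients [2]. Under client-level differential privacy, both a client's update and its choice of cluster need protection. RR-Cluster, proposed by Yang, Hu, Kim and Li [1], treats the two separately. It privatizes each cluster identifier, forms $k$ groups, and moves clients until every group has at least $B$ members. It then privatizes each group's sum and adds the two privacy costs.

The floor $B$ controls how many updates share one noise vector. But a model benefits only from the updates of its own cluster, and noisy identifiers scatter these over many groups. One might hope to repair this with a better identifier, a better rebalancing rule, or groups that improve over the rounds. We determine how much these changes can achieve together.

- We find the minimax error of protocols that privatize groups of bounded size separately, up to constants and in high dimension (Theorem 4.2). The lower bound allows arbitrary messages, any number of rounds, and groups chosen from everything observed so far.
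- We give a two-round protocol that attains it (Section 3.3). At intermediate budgets it sends each cluster to several groups.
- We show that RR-Cluster's format and accounting lose a factor of order $k$, with or without subsampling, under the conditions on dimension, group sizes and rounds in Theorem 4.4.

Our bounds are in terms of the budget charged by composing identifiers and group releases. They do not limit the privacy/utility tradeoff of an analysis that exploits the secrecy of the partition.

## 2 Related Works and Background

**Private Federated Clustering.** Yang et al. [1] give privacy and convergence upper bounds for RR-Cluster, and no lower bound. Naim et al. [10] study per-group aggregation in which each user's group label is protected locally.

**Lower Bounds for Distributed Privacy.** Groups of size one give the local model, where lower bounds are known under full interaction [6]. The closest results concern data held in fixed silos that privatize their own messages [7, 8], including multi-round protocols [9]. For mean estimation with equal silos, the squared error due to privacy grows with the number of silos. In our setting the server chooses the groups and can use earlier answers to bring similar clients together. The fixed-silo rate then fails at large budgets, and we find the rate that replaces it.

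**Techniques.** Our hard instance and its information bound follow Barber and Duchi [11] and Bun and Steinke [3]. The new step is Lemma B.2, which limits how well an adaptive protocol can gather clients of one type. It builds on the idea that private outputs generalize [12]. Our identifier has the two-level form of Hadamard response [13]. The two-piece exponent resembles the Ingster–Donoho–Jin detection boundary [14].

Adjacent datasets differ by replacing one client's data, as in the subsampling theorem [5] invoked by [1]. We write $D_\alpha$ for Rényi divergence.

**Definition 2.1** (zCDP [3]). A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\alpha\rho$ for all $\alpha>1$ and all adjacent $D,D'$.

We use three known facts.

- **(F1)** Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $\Gamma$ is $\Gamma^2/(2\sigma^2)$-zCDP [3].
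- **(F2)** If two inputs of a $\rho$-zCDP mechanism differ in $X$ clients, the KL divergence between the outputs is at most $\rho X^2$ [3].
- **(F3)** Suppose zCDP mechanisms and their parameters are chosen adaptively, and the parameters of those that read client $i$ always sum to at most $s$. Then the transcript is $s$-zCDP with respect to client $i$ [4].

## 3 Federated Clustering with Private Routing

### 3.1 Problem Formulation

Fix public anchors $c_1,\dots,c_k\in\mathbb R^d$ at pairwise distances greater than $2$. An *instance* consists of distributions $\mathcal D^1,\dots,\mathcal D^k$, with $\mathcal D^a$ supported on the unit ball around $c_a$. Each of $M=kn$ clients independently draws a uniform cluster $a(i)\in[k]$ and a point $z_i\sim\mathcal D^{a(i)}$.

The loss is $f(\theta;z)=\frac12\|\theta-z\|^2$, so the optimal model $\theta_a^*$ is the mean of $\mathcal D^a$. The error of a protocol is
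$$\mathrm{Err}=\sup_{\text{instances}}\ \frac1k\sum_{a=1}^k\mathbb E\|\hat\theta_a-\theta_a^*\|^2 .$$
This setting favors the algorithm. The loss has condition number one, the anchors give a warm start, the separation can be arbitrarily large, and every client knows its cluster.

A trusted server can release all the sums $\sum_{i:a(i)=a}(z_i-c_a)$ with one Gaussian mechanism of sensitivity $2$, and divide by $n$. This is $\rho$-zCDP and gives
$$\mathrm{Err}\le\frac1n+\frac{2d}{n^2\rho}.\tag{1}$$
The privacy term dominates when $d\ge\rho n$.

### 3.2 Group Protocols

**Definition 3.1.** A *$(g,\rho)$-protocol* makes a bounded number of queries. Before query $t$, the server uses the transcript and its own coins to choose a group $S_t\subseteq[M]$, a budget $\rho_t$, and a $\rho_t$-zCDP mechanism. The mechanism is run on the data of $S_t$ with fresh randomness. We require that:

1. every client $i$ always satisfies $\sum_{t:\,i\in S_t}\rho_t\le\rho$;
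2. $\mathbb E\max_t|S_t|\le g$ on every instance.

The output is any function of the transcript, which includes the server's coins.

RR-Cluster with full participation and Gaussian identifiers is such a protocol. Each identifier is a query to one client with budget $1/\sigma_s^2$. Each group sum has budget $1/(2\sigma_\theta^2)$. Over $T$ rounds,
$$\rho=T\left(\frac1{\sigma_s^2}+\frac1{2\sigma_\theta^2}\right).\tag{2}$$
One can always take $g=M-(k-1)B$, which equals $n$ at the largest floor.

Put $\kappa=M/g\ge1$. For $s\ge0$ define
$$\Pi(s)=\max_{1\le\alpha\le2}\kappa^{2-2/\alpha}e^{-2(\alpha-1)s}=
\begin{cases}
\kappa e^{-2s}, & s\le\frac14\log\kappa,\\[2pt]
e^{2(\sqrt{\log\kappa}-\sqrt s)^2}, & \frac14\log\kappa\le s\le\log\kappa,\\[2pt]
1, & s\ge\log\kappa.
\end{cases}$$
The *price of routing* is
$$P=\min_{0\le s<\rho}\ \frac{\rho}{\rho-s}\,\Pi(s).$$
The minimum is attained at some $s\le\log\kappa$, and $1\le P\le\kappa$.

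### 3.3 A Two-Round Protocol

The protocol below spends at most $s$ on one identifier per client and $\rho-s$ on group sums.

> **Algorithm 1: Routing to home sets**
>
> **Input:** an integer $g\in[n,M]$, a budget $\rho$, and $0\le s<\rho$ with $s\le\log\kappa$.
>
> 1. If $s<3$, set $r=0$ and $\xi=1$. Otherwise set
> $$\alpha=\min\{2,\sqrt{(\log\kappa)/s}\},\quad s'=s-2,\quad r=(2\alpha-1)s',\quad \xi=\tfrac1k\big\lfloor \tfrac k3e^{-\alpha^2s'}\big\rfloor.$$
> 2. Let the *home set* $A_a\subseteq[k]$ be the cyclic interval of length $\xi k$ starting at $a$.
> 3. Client $i$ reports $J_i\in[k]$, drawn with weight $e^r$ on each element of $A_{a(i)}$ and weight $1$ elsewhere. Write $p=\xi e^r/(\xi e^r+1-\xi)$ for the probability that $J_i\in A_{a(i)}$.
> 4. The server sorts the clients by $J_i$ and cuts the list into consecutive groups of size $g$. The last group may be smaller.
> 5. Each group $S$ releases, for every $a$,
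> $$Y_{S,a}=\sum_{i\in S:\ a(i)=a,\ J_i\in A_a}(z_i-c_a)+\mathcal N\Big(0,\tfrac{2}{\rho-s}I\Big).$$
> 6. Return $\hat\theta_a=c_a+\frac1{np}\sum_SY_{S,a}$, summing over the groups that contain a report in $A_a$.

For $g=n$, step 4 forms exactly $k$ groups of $n$ clients, so it meets every feasible floor $B$.

## 4 Theoretical Analysis

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

### 4.1 The Minimax Error of Group Protocols

**Proposition 4.1.** Algorithm 1 is a $(g,\rho)$-protocol, and
$$\mathrm{Err}\lesssim\Pi(s)\left(\frac1n+\frac{d}{n^2(\rho-s)}\right).$$

The proof is in Appendix A. Our main result says that, in high dimension, further interaction gains at most a constant factor.

**Theorem 4.2.** Let $1\le g\le M$ and $d\ge32\max\{1,\rho\kappa\}$. Every $(g,\rho)$-protocol satisfies
$$\mathrm{Err}\gtrsim\min\left\{1,\ P\cdot\frac{d}{n^2\rho}\right\}.$$
If also $g\ge n$ is an integer and $d\ge\rho n$, a protocol with at most two rounds attains this bound up to a constant.

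For the upper bound, use Proposition 4.1 with the minimizing $s$, or return the anchors. The lower bound is proved in Appendix B.

**Discussion of the Three Regimes.** The function $\log\Pi$ is nonincreasing and $2$-Lipschitz. Taking $s=\max\{\rho-1,0\}$ for the upper bound gives
$$\Pi(\rho)\le P\le e^2\max\{1,\rho\}\,\Pi(\rho).$$
For $\rho\le1/2$, the function $(\rho-s)e^{2s}$ is nonincreasing, so $P=\kappa$. With $g=n$ we obtain:

| Budget | Price $P$ |
|---|---|
| $\rho\le1/2$ | $k$ |
| $\rho=\beta\log k$, $\ 0<\beta\le1/4$ | $k^{1-2\beta+o(1)}$ |
| $\rho=\beta\log k$, $\ 1/4\le\beta\le1$ | $k^{2(1-\sqrt\beta)^2+o(1)}$ |

In the first regime, it is optimal up to a constant to use no identifiers. In the second, Algorithm 1 gives each cluster many home groups. In the third, its home set shrinks to a bounded number of groups once $s\ge\frac14\log k$. For $\rho\ge2\log k$ the price is at most $2$.

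### 4.2 RR-Cluster with Subsampling

RR-Cluster also claims amplification from secret client sampling, which Definition 3.1 does not credit. We therefore treat its format separately.

**Definition 4.3.** A *subsampled routing algorithm* has $T$ rounds of the following form.

1. An ordered sample of $m=qM$ distinct clients is drawn uniformly.
2. Each sampled client computes side information and an update of norm at most $C$, using its data, the earlier rounds and fresh coins.
3. Each client's side information passes independently through a randomizer whose output laws have pairwise $D_2$ at most $\varepsilon_1$.
4. The server partitions the $m$ positions using the randomized values, the earlier rounds and fresh coins. It does not use the current identities.
5. The server receives each group's sum plus $\mathcal N(0,(2C\sigma_\theta)^2I)$.

The output is any function of what the server has seen.

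This covers Algorithm 1 of [1] with any base method, identifier mechanism, floor and rebalancing rule of this form. Put
$$\varepsilon_2=1/\sigma_\theta^2,\qquad\chi=e^{\varepsilon_1+\varepsilon_2}-1.$$

**Theorem 4.4.** Let $1\le g\le m$ and $\kappa=m/g$. Consider a subsampled routing algorithm such that:

- **(i)** $q^2\chi\le\min\{1,4\rho/T\}$;
- **(ii)** on every instance and in each round, some group exceeds $g$ clients with probability at most $1/\kappa$.

If $d\ge32\max\{1,\rho\kappa/q^2\}$, then
$$\mathrm{Err}\gtrsim\min\left\{1,\ \kappa\cdot\frac{d}{n^2\rho}\right\}.$$

The proof is in Appendix C. We now relate both conditions to [1].

**The Budget Condition.** Keep only the order-two term in the $T$-round Rényi bound of [1, Section 4.1]. Since $\min\{4\chi,2(1+\chi)\}\ge2\chi$, the value of that bound at an integer order $\alpha\ge2$ is at least
$$\frac{T}{\alpha-1}\log\big(1+\alpha(\alpha-1)q^2\chi\big).$$
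Suppose the bound is at most $\varepsilon$ and $T\ge(\alpha-1)\varepsilon$. Using $e^y-1\le2y$ on $[0,1]$, we get (i) with $\rho=\varepsilon/\alpha$. The benchmark (1) with this $\rho$ has the same $(\alpha,\varepsilon)$-Rényi guarantee.

Condition (i) also holds for $q=1$ and the budget (2) whenever $T\ge4\rho$, since then $\chi=e^{2\rho/T}-1$.

**The Group-Size Condition.** The convergence analysis of [1] takes $q=1$ and assumes $\mathbb E(|S_j|-M/k)^2\le\mu^2$. Its bound $\tau$ on the misclassification probability is at least $k^2\mu^2/(M/k)^2$. By Chebyshev's inequality, some group exceeds $2M/k$ with probability at most $\tau/k$. So if that assumption holds on our instances with $\tau\le1$, then (ii) holds with $\kappa=k/2$.

One can also check (ii) directly for RR-Cluster (IFCA) started at the anchors, with any $q$ and $m\ge6k\log k$. If the anchors are far enough apart, then except with probability $1/k$ all clients select their own cluster's model in every round. Noisy identifiers computed from the true clusters are independent and uniform within a round. Some value then occurs more than $2m/k$ times with probability at most $ke^{-m/(3k)}\le1/k$. Rebalancing never enlarges a group beyond $B\le m/k$, so again $\kappa=k/2$.

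**Effects of $B$.** Under these conditions, for $\rho n\le d\le\rho n^2/k$, the error is $\Omega(k)$ times (1), whatever the floor. This remains so for $\rho\ge2\log k$, where Algorithm 1 loses only a constant.

The factor $k$ is attained within the format at $q=1$. Take $k$ equal groups, no identifiers, and a Hadamard matrix $(h_{ta})$ of order $T\ge\max\{k,4\rho\}$. In round $t$, client $i$ sends $h_{t,a(i)}(z_i-c_{a(i)})$, and each group adds noise of variance $2T/\rho$. Averaging with the signs $h_{ta}$ recovers each group's sum for cluster $a$ with noise variance $2/\rho$. Hence $\mathrm{Err}\le1/n+2kd/(n^2\rho)$.

## 5 Conclusion

In high dimension, privatizing groups of about $M/k$ clients separately costs a factor of order $k$ at constant budgets, and no rebalancing rule recovers it. At larger budgets, one well-designed identifier achieves what adaptive regrouping can, up to a constant. A trusted server avoids the cost by privatizing all cluster sums jointly. Our proofs use zCDP or Gaussian group releases. We leave the rate for general $(\varepsilon,\delta)$-private releases open.

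## A Proof of Proposition 4.1

Suppose first that $s\ge3$. Then $\alpha\in[1,2]$ and $\alpha^2s'\le\log\kappa-2$, so $\frac\kappa3e^{-\alpha^2s'}>2$. Since $k\ge\kappa$, rounding loses at most a factor two. Thus
$$\xi\ge\tfrac16e^{-\alpha^2s'},\qquad\kappa\xi\ge1,\qquad\tfrac34\xi e^r\le p\le\xi e^r\le\tfrac13e^{-(\alpha-1)^2s'}.\tag{3}$$

### A.1 Privacy

Let $Q_a$ be the law of the report of a client in cluster $a$. All these laws have the same normalizer. So $Q_a/Q_b\le e^r$ on $A_a$, and $Q_a/Q_b\le1$ elsewhere. For $t>0$,
$$e^{tD_{1+t}(Q_a\|Q_b)}\le1+p(e^{tr}-1).$$
We compare the right side with $e^{t(t+1)s'}$. The two agree at $t=0$. By (3) and $r\le3s'$, their derivatives satisfy
$$pre^{tr}\le s'e^{s'[t(t+1)-(t-\alpha+1)^2]}\le(2t+1)s'e^{t(t+1)s'}.$$
Hence the report is $s'$-zCDP. For $s<3$ it is independent of the data.

Given the reports, replacing a client changes the vector $(Y_{S,a})_a$ of its group by at most $2$. By (F1), step 5 costs $\rho-s$. The total is at most $\rho$.

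### A.2 Error

The vectors $\mathbf 1\{a(i)=a,\,J_i\in A_a\}(z_i-c_a)$ are independent across clients. Each has mean $\frac pk(\theta_a^*-c_a)$ and second moment at most $p/k$. So $\hat\theta_a$ is unbiased, and sampling contributes at most $1/(np)$ to its squared error.

Each $J_i$ is marginally uniform. The reports in $A_a$ form at most two runs of the sorted list, so on average they meet at most $\kappa\xi+4\le5\kappa\xi$ groups. Therefore
$$\mathbb E\|\hat\theta_a-\theta_a^*\|^2\le\frac{\kappa\xi}{p^2}\left(\frac1n+\frac{10d}{n^2(\rho-s)}\right).$$
If $s<3$, the prefactor is $\kappa\le e^6\Pi(s)$. Otherwise (3) gives
$$\frac{\kappa\xi}{p^2}\le11\kappa e^{(\alpha^2-4\alpha+2)s'}\le11e^4\kappa e^{(\alpha^2-4\alpha+2)s}=11e^4\,\Pi(s).$$
The last equality holds both when $\alpha=2$ and when $\alpha^2s=\log\kappa$. ∎

## B Proof of the Lower Bound in Theorem 4.2

### B.1 The Hard Instances

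Fix a real number $N\in(0,n]$. Draw $w_1,\dots,w_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Let $\mathcal D^a$ put mass $N/n$ on $c_a+w_a$ and the rest on $c_a$. Then $\theta_a^*=c_a+(N/n)w_a$.

Fix $a$. Call client $i$ *marked*, and write $b_i=1$, if $z_i=c_a+w_a$. Otherwise write $b_i=0$. The marks are independent with mean $N/M$. Let $K=\sum_ib_i$.

Let $\mathcal G$ record all cluster labels, which clients are away from their anchors, and all $w_{a'}$ with $a'\ne a$. It is independent of $w_a$. Given $\mathcal G$, only the marked clients' data depend on $w_a$.

**Lemma B.1.** Let $d\ge32$, and let $V$ satisfy $I(w_a;V\mid\mathcal G)\le d/32$. An estimate computed from $(V,\mathcal G)$ lies within $N/(2n)$ of $\theta_a^*$ with probability at most $1/4$.

*Proof.* Such an estimate gives a vector $v$ with $\|v-w_a\|\le1/2$. This implies $\langle w_a,v/\|v\|\rangle\ge\sqrt3/2$. For fixed $v$, Hoeffding's inequality bounds the probability of that event by $e^{-3d/8}$. Fano's inequality bounds the success probability by $(d/32+\log2)/(3d/8)\le1/4$. ∎

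### B.2 Marked Clients Cannot Be Gathered

Let $X_t$ be the number of marked clients in $S_t$.

**Lemma B.2.** For every $(g,\rho)$-protocol and every $h\ge\sqrt\rho$,
$$\Pr\Big(\sum_t\rho_tX_t^2>h^2\Big)\le\frac{72N}{h}\sqrt{\frac\rho P}+\frac{2\rho N}{h^2}.$$

*Proof.* We give each client a score that does not use its own mark. A large value of $\sum_t\rho_tX_t^2$ forces the marked clients to score highly, while privacy limits how much more they can score than an average client.

**Step 1: The scores.** Put $H_t^2=\sum_{t'\le t}\rho_{t'}X_{t'}^2$, and let $H$ be the final value of $H_t$. Define $X_t^i$ and $H_t^i$ in the same way, with $b_i$ replaced by $0$. The triangle inequality and client $i$'s budget give $H_t-h\le H_t^i\le H_t$. For $i\in S_t$ set
$$y_{it}=\frac{X_t^i}{(H_t^i+2h)^2}\ \le\ \bar y_t:=\frac{X_t}{(H_t+h)^2}.$$
On every run,
$$\sum_t\rho_t\bar y_t^2\le\sum_t\frac{H_t^2-H_{t-1}^2}{(H_t^2+h^2)^2}\le\int_0^\infty\frac{dx}{(x+h^2)^2}=\frac1{h^2}.\tag{4}$$
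The total score of the marked clients is
$$U=\sum_ib_i\sum_{t:\,i\in S_t}\rho_ty_{it}\ \ge\ \frac{\sum_t\rho_tX_t(X_t-1)}{(H+2h)^2}\ \ge\ \frac{H^2-\rho K}{(H+2h)^2}.$$
If $H>h$ and $\rho K\le h^2/2$, then $U\ge1/18$. Since $U\ge0$, Markov's inequality gives
$$\Pr(H>h)\le18\,\mathbb EU+2\rho N/h^2.\tag{5}$$

**Step 2: One slice of the budget.** For $i\in S_t$, let $I_{it}\subseteq[0,\rho]$ be the interval between client $i$'s total spending before and after query $t$. Fix $s\in(0,\rho]$ and $\ell>0$, and define
$$\phi_i=\frac h{\sqrt\ell}\sum_{t:\,i\in S_t}\big|I_{it}\cap(s-\ell,s]\big|\;y_{it}.$$
By Cauchy–Schwarz, $\phi_i^2\le h^2\sum_{t:\,i\in S_t}\rho_t\bar y_t^2$. With (4), this yields
$$0\le\phi_i\le1,\qquad\frac1M\sum_i\mathbb E\phi_i^2\le\frac{\mathbb E\max_t|S_t|}M\le\frac1\kappa.\tag{6}$$

Consider the first query that would raise client $i$'s spending above $s$. Cut the transcript after that query is specified and before it is answered. If there is no such query, keep the whole transcript. The variable $\phi_i$ is a function of the cut transcript and the other clients' marks. By (F3), the cut transcript is $s$-zCDP for client $i$.

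Condition on $w_1,\dots,w_k$ and on the other clients' data. Let $Q_1$ be the law of the cut transcript when $i$ is marked, and $Q$ its law when $z_i$ is drawn from the instance. Rényi divergence is convex in its second argument, so $D_\alpha(Q_1\|Q)\le\alpha s$. Equivalently, $\|dQ_1/dQ\|_{L^\alpha(Q)}\le e^{(\alpha-1)s}$.

For $1<\alpha\le2$, the conjugate exponent is at least $2$. Apply Hölder's inequality, use $\phi_i\le1$, and remove the conditioning by Jensen's inequality:
$$\mathbb E[\phi_i\mid b_i=1]\le e^{(\alpha-1)s}\,(\mathbb E\phi_i^2)^{1-1/\alpha}.$$
Now average over $i$, use concavity and (6), and optimize $\alpha$. With $u(s)=\Pi(s)^{-1/2}$, we obtain
$$\mathbb E\sum_ib_i\phi_i\le N\,u(s).\tag{7}$$

**Step 3: Summing the slices.** The function $\log u$ is a minimum of nondecreasing affine functions, so it is nondecreasing and concave. It is also continuous. Let $\ell\in(0,\rho]$ be the largest number with $u(\rho-\ell)\ge u(\rho)/2$.

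Cover $(0,\rho]$ by slices of length $\ell$ with right endpoints $s_j=\rho-j\ell>0$, for $j=0,1,\dots$. If $\ell=\rho$, there is one slice. Otherwise $u(s_1)=u(\rho)/2$, and concavity gives $u(s_j)\le2^{-j}u(\rho)$. Summing (7) over the slices,
$$\mathbb EU\le\frac{2N\sqrt\ell\,u(\rho)}h\le\frac{4N}h\sqrt{\frac{\ell}{\Pi(\rho-\ell)}}\le\frac{4N}h\sqrt{\frac\rho P}.$$
Substituting into (5) proves the lemma. ∎

### B.3 Completing the Proof

Take
$$h^2=\frac d{32},\qquad N=\min\Big\{n,\ \frac h{576}\sqrt{\frac P\rho}\Big\}.$$
Since $h^2\ge\rho\kappa\ge\rho P\ge\rho$, Lemma B.2 gives $\Pr(H>h)\le\frac18+\frac1{288}\le\frac14$.

Stop the protocol before it answers the first query with $H_t>h$, and let $V$ be the stopped transcript. Given $\mathcal G$, this stopping rule depends only on the transcript. By the chain rule and (F2), the laws of $V$ under any two values of $w_a$ have KL divergence at most
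$$\mathbb E\sum_{t\text{ answered}}\rho_tX_t^2\le h^2.$$
Hence $I(w_a;V\mid\mathcal G)\le d/32$.

If the protocol is not stopped, $\hat\theta_a$ is a function of $V$. Lemma B.1 therefore shows that $\|\hat\theta_a-\theta_a^*\|>N/(2n)$ with probability at least $1/2$. This holds for every $a$, so
$$\mathrm{Err}\ge\frac{N^2}{8n^2}\gtrsim\min\Big\{1,\frac{Pd}{n^2\rho}\Big\}.\qquad∎$$

## C Proof of Theorem 4.4

We use the instances of Appendix B.1 and write $\Lambda=e^{\varepsilon_1}$. In a given round, let $X_j$ be the number of marked clients in group $S_j$.

**Lemma C.1.** Suppose $q^2\chi\le1$. Conditionally on the data and the earlier rounds,
$$W:=\mathbb E\sum_{j:\,|S_j|\le g}X_j^2\le2qK+5\Lambda q^2K^2/\kappa.$$

*Proof.* For a position $l\in[m]$, let $\tilde X_l$ count the marked clients in its group. Let $\tilde X_l^-$ count those at positions other than $l$. Set both to zero if the group has more than $g$ members. We claim that, for each marked client $i$,
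$$\mathbb E[\tilde X_l^-\mid i\text{ is at }l]\le\big(5\Lambda\,\mathbb E\tilde X_l^2\big)^{1/2}.\tag{8}$$

Given the sample, the randomized values are independent. By joint convexity of the chi-square divergence, the laws of any two clients' values have $D_2\le\varepsilon_1$. So changing the clients at $\nu$ positions gives a likelihood ratio with second moment at most $\Lambda^\nu$.

**Case 1: $q\le1/2$.** Replace $i$ by a uniformly random unsampled client. One position changes. The new sample is uniform conditioned on omitting $i$, an event of probability at least $1/2$.

**Case 2: $q>1/2$.** Here $\Lambda\le1+\chi\le5$. Exchange $i$ with a uniformly random client of $[M]$. At most two positions change, and the new sample is uniform.

In both cases, every marked position other than $l$ stays marked. For fixed randomized values and server coins, the partition of positions is unchanged. So the old $\tilde X_l^-$ is at most the new $\tilde X_l$. Cauchy–Schwarz now gives (8), with constant $2\Lambda$ in Case 1 and $\Lambda^2\le5\Lambda$ in Case 2.

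Each client occupies each position with probability $1/M$, and $\sum_l\mathbb E\tilde X_l^2\le gW$. Therefore
$$W\le qK+\frac KM\sum_l\big(5\Lambda\,\mathbb E\tilde X_l^2\big)^{1/2}\le qK+qK\sqrt{5\Lambda W/\kappa}.$$
The inequality $x\sqrt W\le(x^2+W)/2$ finishes the proof. ∎

We next bound the groups larger than $g$. Unconditionally, the number $K'$ of sampled marked clients is binomial with mean $qN$. Since $K'^2\le2(qN)^2+2(K'-qN)^2$, condition (ii) shows that these groups contribute at most $2q^2N^2/\kappa+2qN$ to $\mathbb E\sum_jX_j^2$. Using $\mathbb EK=N$ and $\mathbb EK^2\le N^2+N$, each round satisfies
$$\mathbb E\sum_jX_j^2\le4qN+5\Lambda q^2N+7\Lambda q^2N^2/\kappa.\tag{9}$$

Let $V$ consist of the samples, the coins of steps 2 and 4, the randomized values and the noisy sums. Given $\mathcal G$ and $w_a$, compare the law of $V$ with its law when the marked clients hold $c_a$ instead. This reference law does not depend on $w_a$, so the expected KL divergence bounds $I(w_a;V\mid\mathcal G)$.

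In the chain rule, the randomized value of each sampled marked client contributes at most $\varepsilon_1$. The sum of group $j$ changes by at most $2CX_j$, so it contributes at most $\varepsilon_2X_j^2/2$. Both $\varepsilon_1+\varepsilon_2$ and $\Lambda\varepsilon_2$ are at most $\chi$. By (9) and condition (i),
$$I(w_a;V\mid\mathcal G)\le5Tq^2\chi\Big(\frac Nq+\frac{N^2}\kappa\Big)\le20\rho\Big(\frac Nq+\frac{N^2}\kappa\Big).$$

Take $N=\min\{n,\sqrt{\kappa d/\rho}/640\}$. Since $d\ge32\rho\kappa/q^2$, the right side is at most $d/32$. Lemma B.1, applied to every $a$, gives
$$\mathrm{Err}\ge\frac{3N^2}{16n^2}\gtrsim\min\Big\{1,\frac{\kappa d}{n^2\rho}\Big\}.\qquad∎$$
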